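# Safe Adaptive Curves: A Sharp Threshold for Efficient Market Making in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static automated market maker cannot be drained, but it loses money to better-informed traders. Nadkarni, Kulkarni and Viswanath showed that a curve which follows a Kalman filter removes this loss without a price oracle, provided traders act on their true beliefs. We determine when such a market maker can also withstand an attacker who submits an arbitrary sequence of trades. We work in their Gaussian model, in steady state, with known parameters and no reserve constraint. Call a market maker *safe* if the value an attacker could extract, starting at a typical time of honest trading and measured at the current quote, is bounded in probability. Call it *liquid* if its average volume neither vanishes nor diverges. We prove that a safe and liquid market maker with zero expected loss at every trade size exists if and only if the Kalman gain $K$ is below $2/3$. The critical case is square-root price impact. Below the threshold, an explicit algorithm posts the unmodified zero-profit curve in all but an arbitrarily small fraction of time slots. At and above it, allowing a positive profit margin does not help. For $K\le 1/2$ the extractable value can be made exactly zero after every history. This is possible for every $K$ if one accepts an expected loss on rare large trades.

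## 1 Introduction

An automated market maker (AMM) commits to a public pricing rule that anyone may trade against. Its liquidity providers need the rule to break even against ordinary traders. They also need it to survive a trader who has read the code and sets out to exploit it.

**Static curves.** A constant function market maker meets the second need, because its reserves stay on a fixed curve whatever trades arrive [2]. The cost is that its prices are stale, which causes the loss known as loss-versus-rebalancing [14].

**Adaptive curves.** Nadkarni, Kulkarni and Viswanath [16] address the first need. They impose the Glosten–Milgrom zero-profit condition [9] at every trade size. For Gaussian prices the solution is a power-law curve, recentered after each trade at the Kalman estimate of the external price. The Kalman gain $K$ determines the exponent. The depth of the curve is a free constant.

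**Manipulation.** A curve that learns from trades can be steered by them. An attacker can push the estimate down with trades of one size and then buy with trades of another. At constant depth this yields unbounded profit unless $K=1/2$, essentially by the argument of Huberman and Stanzl [11]. Zero profit fixes every price the market maker charges, so its only defense is to vary its depth. We ask whether that defense is enough, short of shutting the market down.

### 1.1 Our contributions

All results concern the steady-state Gaussian model of [16], with known parameters and unconstrained reserves. Section 3 gives the definitions.

**A sharp threshold** (Section 5). A market maker that is safe, liquid and exactly zero-profit exists if and only if $K<2/3$ (Theorem 3). Equivalently, the variance of trader noise must exceed three quarters of the variance of price jumps. The permanent impact of a trade of size $q$ is proportional to $|q|^{(1-K)/K}$, so the boundary is square-root impact.

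**An algorithm below the threshold** (Section 5.1). We guard the Kalman curve with a virtual ladder of static curves whose fees grow geometrically. The guard changes only the depth. Under honest trading it is inactive in all but an arbitrarily small fraction of slots (Theorem 4).

**Impossibility at and above the threshold** (Section 5.2). The lower bound covers every history-dependent rule with bounded average volume that avoids an expected loss at each trade size. This includes rules with spreads and fees (Theorem 5).

**Perfect safety** (Section 6). For $K\le1/2$ there is a liquid zero-profit market maker against which no round trip is ever profitable. For larger $K$ the same holds if zero profit is relaxed on rare large trades (Theorem 6). With exact zero profit and bounded depth, no deterministic bound on extractable value is compatible with liquidity when $K$ is close to $2/3$ (Theorem 7).

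## 2 Related work

**Adaptive market makers:** Oracle-free Glosten–Milgrom market makers are developed in [15, 16]. The robustness study in [16] is empirical and treats adversarial trades as outliers, whereas our attacker maximizes profit and may take any number of consecutive slots. Willetts and Harrington [18] give guardrails against attacks around scheduled weight changes. Amini and Feinstein [1] analyze attacks around oracle updates. In both cases the curve is updated from outside the pool, while here the attacker's own trades drive the update. Glosten [8] showed that severe adverse selection can rule out a zero-profit price schedule in a single period. In our model such a schedule exists for every $K$, and the obstruction is dynamic.

**Price manipulation:** Time-independent permanent impact must be linear to exclude manipulation [11, 7]. Lee [12] recently extended this rigidity to a fixed impact law followed by any nonzero integrable convolution kernel. Guéant [10] obtains nonlinear cumulative impact from an impact that is locally linear, with a slope depending on the accumulated position. Fruth, Schöneborn and Urusov [6] study order books with time-varying depth. In our problem each individual trade has a prescribed nonlinear impact, and depth is a feedback control that must not degenerate.

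**Square-root impact:** Tóth et al. [17] argue that a diffusive price and a finite transaction rate produce a locally linear latent order book, and hence square-root impact. Donier et al. [5] build a manipulation-free model on this idea. The same balance between diffusion and volume underlies our threshold. We do not claim to explain the empirical law, which concerns large orders executed in pieces.

**Tools:** Our ladder is a superposition of play operators, known in hysteresis theory as a Prandtl–Ishlinskii operator, and inequality (10) below is its standard energy inequality [4]. Each tier behaves like the fee band of [13]. Leaning against inventory is a classical idea in market making [3], though here it must be done through depth alone.

## 3 Preliminaries and model

**External price and traders:** As in [16], the hidden price $p_{ext}^t$ is a random walk with $\mathcal N(0,\sigma^2)$ steps. In slot $t$ one trader moves the marginal price of the curve to a value $p^t_{trad}$, which we call the *report*. Under *honest flow*, the report is $p_{ext}^t$ plus independent $\mathcal N(0,\eta^2)$ noise. Both $\sigma>0$ and $\eta>0$ are known, and we choose units so that $\sigma=1$. All probabilities refer to honest flow.

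**The quote:** The Kalman filter starts in steady state, so its gain $K\in(0,1)$ solves $K^2/(1-K)=\sigma^2/\eta^2$. We call its estimate $m_t$ the *quote*, and write

$$x_t=p^t_{trad}-m_{t-1},\qquad \delta_t=Kx_t,\qquad m_t=m_{t-1}+\delta_t,\qquad \gamma=\frac K{1-K}.$$

Let $\mathcal H_t$ be the history of reports. Under honest flow $m_t=\mathbb E[p^t_{ext}\mid\mathcal H_t]$, and the $\delta_t$ are i.i.d. $\mathcal N(0,1)$. We write $\delta$ for a generic standard normal variable.

**Market maker:** A market maker is a deterministic Borel rule that maps $\mathcal H_{t-1}$ to a non-increasing demand curve $g_t$ with operating point $p_0^t$. Reserves are unconstrained. A trader who reports $m_{t-1}+x$ buys the signed quantity $q_t(x)$ and, at the reported valuation, obtains the surplus $U_t(x)$, where

$$q_t(x)=g_t(p_0^t)-g_t(m_{t-1}+x),\qquad U_t(x)=\int_{p_0^t-m_{t-1}}^{x}q_t(y)\,dy .$$

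Thus $U_t$ is convex and nonnegative, with subgradient $q_t(x)$. Write $q_t=q_t(x_t)$ and $Q_t=q_1+\dots+q_t$. The trader pays $q_tp^t_{trad}-U_t(x_t)=q_tm_t+r_t$, where $r_t=r_t(x_t)$ and

$$r_t(x)=(1-K)\,x\,q_t(x)-U_t(x). \tag{1}$$

Following [16], the market maker observes the reports. All market makers we construct have strictly monotone curves, so the report can be read off the trade.

**Efficiency:** Under honest flow, $r_t$ is the pool's expected profit on trade $t$, given $\mathcal H_t$. A market maker is *efficient* if $r_t(x)=0$ for every history and every $x$. This is the optimality condition of [16]. It is *loss-free* if $r_t(x)\ge0$ always. We add "*up to $\Lambda$*" if the condition is required only when $K|x|\le\Lambda$.

**Adversary model:** After any history $\mathcal H_s$, an attacker may submit any finite sequence of reports. If the attacker values the asset at $v$, the *extractable value* is

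$$X_s(v)=\sup\ \sum_{i=s+1}^{t}\big[q_i(v-m_i)-r_i\big]\in[0,\infty].$$

The supremum is over all $t\ge s$ and all reports, and it is universally measurable. We write $X_s=X_s(m_s)$ for the value available to an attacker with no private information. It bounds the profit of every round trip, since that profit does not depend on $v$.

Let

$$S_s(t)=\sum_{i=s+1}^t\big[q_i(m_i-m_s)+r_i\big]$$

be the pool's gain since time $s$, valued at $m_s$. An attacker can submit the reports of any path up to time $t$ and then report $m_s$. Hence, on every path,

$$X_s+S_s(t)\ \ge\ U_{t+1}(m_s-m_t)\ \ge\ 0. \tag{2}$$

**Objective:** Let $\mathbb P_T$ denote honest flow together with an independent time $\tau$, uniform on $\{0,\dots,T-1\}$. A market maker is

- *safe* if $\lim_{B\to\infty}\limsup_T\mathbb P_T(X_\tau>B)=0$;
- *perfectly safe* if $X_t=0$ after every history;
- *liquid* if $\sup_T\mathbb E_T|q_{\tau+1}|<\infty$ and $\liminf_T\mathbb P_T(|q_{\tau+1}|\ge\varepsilon)>0$ for some $\varepsilon>0$.

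In the definition of safety, only the state from which the attack starts is random. The attack itself is worst-case.

## 4 Efficient curves and their vulnerability

We first identify every curve that an efficient market maker can use.

**Lemma 1.** *If a curve is loss-free up to $\Lambda$, then on that range $0\le r_t\le|q_t\delta_t|/\gamma$, and $U_t(x)/|x|^{1+\gamma}$ is non-decreasing in $|x|$ on each side of $0$. A curve is efficient if and only if there are depths $C_t^+,C_t^-\ge0$ such that*

$$q_t=\pm\, C_t^{\pm}\,|\delta_t|^\gamma\quad\text{when }\pm\delta_t\ge0. \tag{3}$$

*Proof.* The bound on $r_t$ follows from (1) and $U_t\ge0$. The function $U_t$ is locally Lipschitz, and $1+\gamma=1/(1-K)$. So for almost every $x>0$,
$$\big(U_t(x)/x^{1+\gamma}\big)'=(1+\gamma)\,r_t(x)/x^{2+\gamma}.$$
The side $x<0$ is symmetric. This gives the monotonicity. It also shows that $r_t\equiv 0$ forces $U_t$ to be a multiple of $|x|^{1+\gamma}$ on each side, which is (3). The converse follows from (1). ∎

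The ask branch of (3) is the one in [16, Theorem 2]. That theorem takes $C_t^-=0$ and also permits a block of liquidity at the operating point. Such a block trades at $m_{t-1}$ instead of $m_t$, so it satisfies the differentiated zero-profit equation but not the zero-profit condition itself.

An efficient market maker is therefore just a rule for choosing two depths. The next result, a form of the argument in [11], shows that the rule must sometimes withdraw liquidity.

**Proposition 2.** *Let $K\ne1/2$. If an efficient market maker has depths in $[c,1]$ after every history, with $c>0$, then $X_t=\infty$ after every history.*

*Proof.* Take $m_t=0$, and recall that each trade executes at the new quote. If $\gamma>1$, move the quote to $-2u$ by $n$ equal steps. The total quantity is at most $n(2u/n)^\gamma$, so the cost tends to $0$. One purchase that moves the quote to $-u$ then gains at least $cu^{1+\gamma}$, and $u$ is arbitrary. If $\gamma<1$, move the quote to $-2$ by one sale. Then $n$ equal steps up to $-1$ buy at least $cn^{1-\gamma}$ units at prices at most $-1$. ∎

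## 5 The threshold for safe market making

**Theorem 3.** *In the model of Section 3, the following are equivalent.*

1. *$K<2/3$, that is, $\eta^2>\frac34\sigma^2$.*
2. *Some efficient market maker is safe and liquid.*
3. *Some loss-free market maker is safe and liquid.*

This follows from Theorems 4 and 5 below.

**Interpreting the threshold:** The following heuristic guides both proofs. An attacker who displaces the quote by $u$ can buy about $u^\gamma$ units at a discount. To make the displacement as costly as this gain, the pool must trade about $u^\gamma$ units while it takes place. Honest flow moves the quote by $u$ once every $u^2$ slots, so protection at scale $u$ uses volume $u^{\gamma-2}$ per slot. The sum over dyadic scales is finite exactly when $\gamma<2$, that is, when $K<2/3$.

### 5.1 Guarded Kalman curve algorithm for $K<2/3$

Fix $\alpha\in(1,2)$ with $\alpha\ge\gamma$, and a parameter $R\ge1$. Set

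$$u_0=0,\quad u_k=2^{k+1}R\ \ (k\ge1),\quad L_k=128\,(2^kR)^{\alpha-1}\ \ (k\ge0),\quad \theta=1/L_0,\quad \bar b=256R^3 .$$

**The ladder:** Tier $k$ is a virtual static curve with linear depth $L_k$, half-spread $u_k$ and center $z^k$. The *spot* is $z=z^0$, and $|z-z^k|\le u_k$ always holds. When the spot moves to $z'$, each center moves to the nearest point of $[z'-u_k,z'+u_k]$. To *move the ladder by $q$* is to choose $z'$ so that the center displacements $\Delta^k$ satisfy $\sum_kL_k\Delta^k=q$.

All centers start at $m_0$, so only finitely many have moved at any time. The sum is therefore a continuous, strictly increasing function of $z'$ onto $\mathbb R$, and $z'$ is unique.

**The guard:** The pool books every real trade on the ladder. It keeps the difference between the real price and the ladder's spot in a capped buffer $b$. It reduces depth on a side where a trade could overdraw the buffer, or where the quote has strayed too far from the spot.

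> **Algorithm 1 (Guarded Kalman curve).** Start with $z_0^k=m_0$ for all $k$, $e_0=0$ and $b_0=\bar b$. In slot $t$:
>
> 1. Set $a^\pm=(\theta\mp e_{t-1})_+$ and $H^\pm=(2a^\pm)^{1+\gamma}$.
> 2. Call side $\pm$ *open* if $\pm e_{t-1}\ge-R$ and $H^\pm\le b_{t-1}/2$. Set $C_t^\pm=1$ if the side is open, and $C_t^\pm=\min(1,b_{t-1})/(2+2H^\pm)$ otherwise.
> 3. Publish the curve (3), execute the trade and update $m_t$.
> 4. Move the ladder by $q_t$. Set $e_t=m_t-z_t$ and $b_t=\min(\bar b,\ b_{t-1}+q_te_t)$.

**Theorem 4.** *Let $K<2/3$. Algorithm 1 is efficient, its depths lie in $(0,1]$, and $X_t(v)<\infty$ for every history and every $v$. There is a constant $c=c(\alpha,\gamma)$ such that for all $T\ge1$ and $W\ge R\ge1$,*

$$\mathbb P_T\big(C^+_{\tau+1}=C^-_{\tau+1}=1\big)\ \ge\ 1-c\big(R^{\alpha-2}+R^{(1-\alpha)/2}\big), \tag{4}$$

$$\mathbb P_T\Big(\sup_{|v-m_\tau|\le W}X_\tau(v)>cW^4\Big)\ \le\ cW^{\alpha-2}. \tag{5}$$

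For large $R$, honest traders almost always see the constant-depth curve that Proposition 2 shows can be drained when $K\neq1/2$. Yet the market maker is safe and liquid. Since $p^t_{ext}-m_t$ is Gaussian with a fixed variance, (5) also covers an attacker who values the asset at the true external price.

### 5.2 Impossibility for $K\ge2/3$

**Theorem 5.** *Let $K\ge2/3$. For all $V,B,\varepsilon>0$ there is a $\Lambda$ with the following property. If a market maker is loss-free up to $\Lambda$, $T\ge\Lambda$ and $\mathbb E_T|q_{\tau+1}|\le V$, then*

$$\mathbb P_T\big(X_\tau\le B\ \text{ and }\ |q_{\tau+1}|\ge\varepsilon\big)\le\varepsilon .$$

So in almost every slot, either the pool barely trades or more than $B$ can be taken from it. Because $\Lambda$ is finite, the theorem also applies to truncated curves whose loss-free range is long enough.

To finish the proof of Theorem 3, suppose that $K\ge 2/3$ and that a loss-free market maker is safe and liquid. Choose $\varepsilon$ with $\liminf_T\mathbb P_T(|q_{\tau+1}|\ge\varepsilon)>2\varepsilon$, and then $B$ with $\limsup_T\mathbb P_T(X_\tau>B)<\varepsilon$. This contradicts Theorem 5.

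## 6 Perfect safety

Theorem 4 bounds the proceeds of one attack of any length. The attacker may come back once honest flow has refilled the buffer. Perfect safety leaves an uninformed attacker nothing to take at any time.

**Theorem 6.** *In each case below there is a perfectly safe market maker with strictly monotone curves, $|q_t|\le|\delta_t|^\gamma$, and depths $C_t^\pm\in(0,1]$ on its efficient range, such that*
$$\liminf_T\mathbb P_T\big(\min(C^+_{\tau+1},C^-_{\tau+1})\ge c\big)>0\quad\text{for some }c>0 .$$
*In particular, it is liquid.*

1. *If $K\le1/2$, it is efficient.*
2. *If $K>1/2$ and $\Lambda\ge2$ is given, it is efficient up to $\Lambda$. In every slot, its conditional expected loss is at most $O(\Lambda^\gamma e^{-\Lambda^2/2})$ times its conditional expected volume.*

For $K<1/2$ this gives a permanent impact that is nonlinear on every trade and admits no profitable round trip. In case 2 the liquidity constants depend on $\Lambda$. By Theorem 5 they must deteriorate as $\Lambda\to\infty$ when $K\ge2/3$.

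The last result shows that the probabilistic form of (5) cannot be avoided near the threshold.

**Theorem 7.** *There is a universal $K_0<2/3$ with the following property. Let $K>K_0$, and suppose that an efficient market maker has depths at most $1$ and $X_t\le B<\infty$ after every history. Then $\mathbb E[C_t^++C_t^-]\to0$.*

Efficient, liquid market making with bounded depth thus has at least three regimes.

| Kalman gain | Best possible guarantee |
|---|---|
| $K\le1/2$ | Extractable value is zero |
| $K_0<K<2/3$ | It is bounded in probability, but not uniformly |
| $K\ge2/3$ | It is not bounded in probability |

## 7 Conclusion and Future Work

**The threshold for perfect safety:** Depth control reconciles zero-profit pricing with safety exactly when $K<2/3$. For perfect safety with bounded depth, we have not decided the range $1/2<K\le K_0$.

**Finite reserves and other price models:** Our constructions use unconstrained reserves and known Gaussian dynamics. We have not treated the lognormal model or the unknown-parameter filter of [16].

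**Strategic informed traders:** Efficiency is measured against traders who trade once and myopically, as in [16]. An equilibrium in which informed traders split their orders would change the filter itself.

## References

1. H. Amini and Z. Feinstein. Oracle-parametrized constant function market makers: From price feeds to pricing rules. arXiv:2609.33799, 2026.
2. G. Angeris and T. Chitra. Improved price oracles: Constant function market makers. *AFT*, 2020.
3. M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. *Quantitative Finance* 8:217–224, 2008.
4. M. Brokate and J. Sprekels. *Hysteresis and Phase Transitions*. Springer, 1996.
5. J. Donier, J. Bonart, I. Mastromatteo and J.-P. Bouchaud. A fully consistent, minimal model for non-linear market impact. arXiv:1412.0141, 2014.
6. A. Fruth, T. Schöneborn and M. Urusov. Optimal trade execution and price manipulation in order books with time-varying liquidity. arXiv:1109.2631, 2011.
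7. J. Gatheral. No-dynamic-arbitrage and market impact. *Quantitative Finance* 10:749–759, 2010.
8. L. R. Glosten. Insider trading, liquidity, and the role of the monopolist specialist. *Journal of Business* 62:211–235, 1989.
9. L. R. Glosten and P. R. Milgrom. Bid, ask and transaction prices in a specialist market with heterogeneously informed traders. *Journal of Financial Economics* 14:71–100, 1985.
10. O. Guéant. Permanent market impact can be nonlinear. arXiv:1305.0413, 2013.
11. G. Huberman and W. Stanzl. Price manipulation and quasi-arbitrage. *Econometrica* 72:1247–1275, 2004.
12. M. Lee. Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory. arXiv:2609.02447, 2026.
13. J. Milionis, C. C. Moallemi and T. Roughgarden. Automated market making and arbitrage profits in the presence of fees. arXiv:2305.14604, 2023.
14. J. Milionis, C. C. Moallemi, T. Roughgarden and A. L. Zhang. Automated market making and loss-versus-rebalancing. arXiv:2208.06046, 2022.
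15. V. Nadkarni, J. Hu, R. Rana, C. Jin, S. Kulkarni and P. Viswanath. ZeroSwap: Data-driven optimal market making in DeFi. arXiv:2310.09413, 2023.
16. V. Nadkarni, S. Kulkarni and P. Viswanath. Adaptive curves for optimally efficient market making. *AFT*, 2024. arXiv:2406.13794.
17. B. Tóth, Y. Lempérière, C. Deremble, J. de Lataillade, J. Kockelkoren and J.-P. Bouchaud. Anomalous price impact and the critical nature of liquidity in financial markets. arXiv:1105.1694, 2011.
18. M. Willetts and C. Harrington. Multiblock MEV opportunities & protections in dynamic AMMs. arXiv:2404.15489, 2024.

## A Proof of Theorem 4

Efficiency follows from Lemma 1. Below, $c$ denotes constants that depend only on $\alpha$ and $\gamma$. Steps 1 and 2 hold for arbitrary reports. The remaining steps concern honest flow.

**Step 1: the ladder moves slowly.** Let $\Delta_t^k=z_t^k-z_{t-1}^k$. Each nonzero $\Delta_t^k$ has the sign of $\delta_t$, and $(|\Delta_t^0|-2u_k)_+\le|\Delta_t^k|\le|\Delta^0_t|$. Moreover,

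$$\Delta_t^k\ne0\quad\Longrightarrow\quad z_t-z_t^k=\operatorname{sgn}(\delta_t)\,u_k. \tag{6}$$

We claim that

$$|\Delta_t^0|\le\theta|q_t|\qquad\text{and}\qquad|\Delta^0_t|\le|\delta_t|/2+\theta. \tag{7}$$

The first bound holds because $L_0|\Delta_t^0|\le|q_t|$. It gives the second when $|\delta_t|\le1$. If $|\delta_t|>1$, take the largest $k$ with $8u_k\le|\delta_t|$. Then $|\delta_t|<32\cdot2^kR$, so $|\delta_t|^{\alpha-1}\le L_k/4$. If $|\Delta^0_t|$ exceeded $|\delta_t|/2$, we would get $L_k|\Delta_t^k|>L_k|\delta_t|/4\ge|\delta_t|^\alpha\ge|q_t|$, which is impossible.

**Step 2: a bound on extractable value.** For a trade on side $\pm$, (7) gives

$$\pm e_t\ge|\delta_t|/2-a^\pm,\qquad\text{and hence}\qquad q_te_t\ge-C_t^\pm H^\pm. \tag{8}$$

The rule ensures $C_t^\pm H^\pm\le b_{t-1}/2$. By induction $b_t>0$, and the depths lie in $(0,1]$. Also, by (8),

$$\pm e_t\ge-2R\ \text{ if the side is open},\qquad q_te_t\ge-\tfrac12\ \text{ otherwise}. \tag{9}$$

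Define the finite sum $F_t(v)=\sum_k\frac{L_k}2(|v-z_t^k|-u_k)_+^2$. The function $f(y)=\frac12(|v-y|-u_k)_+^2$ is convex, and $|f'(y)-(y-v)|\le u_k$. Together with (6), this gives
$$f(z_t^k)-f(z_{t-1}^k)\le f'(z_t^k)\Delta_t^k\le(z_t-v)\Delta_t^k.$$
Multiplying by $L_k$ and summing,

$$F_t(v)-F_{t-1}(v)\le q_t(z_t-v). \tag{10}$$

We also have $b_t-b_{t-1}\le q_t(m_t-z_t)$. So the trader's gain $q_t(v-m_t)$ is at most the decrease of the nonnegative quantity $b+F(v)$. Therefore

$$X_t(v)\le\bar b+F_t(v)<\infty. \tag{11}$$

**Step 3: high tiers trade rarely.** Let $k\ge1$ and $y_t^k=m_t-z_t^k$. By (6), $y_t^k\Delta_t^k=u_k|\Delta_t^k|+e_t\Delta_t^k$. Using (9), $u_k\ge4R$ and $|\Delta_t^k|\le|q_t|$, we get $2y_t^k\Delta_t^k\ge u_k|\Delta_t^k|-1$. Hence
$$(y^k_{t-1}+\delta_t)^2=(y_t^k+\Delta_t^k)^2\ge(y_t^k)^2+u_k|\Delta_t^k|-1 .$$
Taking expectations and summing,

$$\mathbb E(y_T^k)^2+u_k\sum_{t\le T}\mathbb E|\Delta_t^k|\le2T. \tag{12}$$

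**Step 4: the spot tracks the quote.** For fixed $b_{t-1}$, both depths are given by one non-decreasing function, evaluated at $\pm e_{t-1}$. So $\operatorname{sgn}(e_{t-1})(C_t^+-C_t^-)\ge0$. This quantity is at least $1/2$ when $|e_{t-1}|>R$, because then exactly one side is open.

Fix $j\ge0$, and put
$$\rho=2^jR,\qquad \bar L=\sum_{k\le j}L_k,\qquad y_t=m_t-\bar L^{-1}\sum_{k\le j}L_kz_t^k.$$
Then $|y_t-e_t|\le u_j$ and
$$y_t-y_{t-1}=\delta_t-\bar L^{-1}\Big(q_t-\sum_{k>j}L_k\Delta_t^k\Big).$$
By (7), this increment is at most $\max(|\delta_t|,1)$ in absolute value.

Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(y)=\min\{1,(y-u_j)_+/\rho\}$ for $y\ge0$. Let $\mu=\mathbb E\,\delta_+^\gamma$. Taylor's formula gives
$$\bar L\,\mathbb E[\psi(y_t)-\psi(y_{t-1})]\le-\mu\,\mathbb E\big[\psi'(y_{t-1})(C_t^+-C_t^-)\big]+\sum_{k>j}L_k\mathbb E|\Delta_t^k|+\bar L/\rho .$$

If $\psi'(y_{t-1})\ne0$, then $e_{t-1}$ has the sign of $y_{t-1}$. So the product in brackets is nonnegative, and it is at least $1/2$ when $|e_{t-1}|>2u_j+\rho$. Summing over $t$ and using (12),
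$$\frac\mu2\,\mathbb P_T(|e_\tau|>2u_j+\rho)\le2\sum_{k>j}\frac{L_k}{u_k}+\frac{\bar L}\rho\le c\rho^{\alpha-2}.$$
The series converges because $\alpha<2$. The levels $2u_j+\rho$ are $R,10R,20R,40R,\dots$, so

$$\mathbb P_T(|e_\tau|>W)\le cW^{\alpha-2}\qquad(W\ge R). \tag{13}$$

**Step 5: the quote is rarely near the edge of a high tier.** We claim that for $k\ge1$ and $W\ge1$,

$$\mathbb P_T\big(\big||y_\tau^k|-u_k\big|\le W\big)\le cW/u_k. \tag{14}$$

We may assume $u_k\ge4W$. Now let $\psi(0)=\psi'(0)=0$ and $\psi''(y)=\mathbf 1\{||y|-u_k|\le2W\}$. Then $|\psi'|\le4W$ and $\psi(y)\le4W(|y|-u_k/2)_+\le2Wy^2/u_k$.

The difference $\mathbb E\psi(y+\delta)-\psi(y)$ is always nonnegative. It is at least $c_0=\frac12\mathbb E[\delta^2;|\delta|\le1]$ when $||y|-u_k|\le W$. Hence
$$c_0T\,\mathbb P_T\big(\big||y_\tau^k|-u_k\big|\le W\big)\le\mathbb E\psi(y_T^k)+4W\sum_{t\le T}\mathbb E|\Delta_t^k|\le8WT/u_k ,$$
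where the last inequality is (12).

**Step 6: proof of (5).** By (13) and (14), outside an event of probability $cW^{\alpha-2}$ we have $|e_\tau|\le W$, and $||y_\tau^k|-u_k|>W$ for all $k$ with $u_k>W^2$. Since $|y^k_\tau|\le u_k+|e_\tau|$, these tiers satisfy $|y_\tau^k|<u_k-W$. So they contribute nothing to $F_\tau(v)$ when $|v-m_\tau|\le W$.

Each remaining tier contributes at most $\frac{L_k}2(v-z_\tau)^2\le2L_kW^2$, and the $L_k$ of these tiers sum to at most $cW^2$. Now (5) follows from (11).

**Step 7: the buffer is rarely low.** Put $\kappa^\pm=\min(R,\pm C_t^\pm e_{t-1})$. If $\pm e_{t-1}<0$, then $C_t^\pm|e_{t-1}|$ is at most $R$ on an open side, and at most $a^\pm/(2+2H^\pm)\le1$ otherwise. So $|\kappa^\pm|\le R$. With the monotonicity noted in Step 4, this also gives $\kappa^++\kappa^-\ge0$.

By (7), a trade on side $\pm$ satisfies
$$q_te_t\ \ge\ \xi_t:=\kappa^\pm|\delta_t|^\gamma+C_t^\pm\big(|\delta_t|^{1+\gamma}-\theta|\delta_t|^{2\gamma}\big).$$
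We have $\mathbb E|\delta|^{1+\gamma}\ge(2/\pi)^{3/2}>1/2$, $\mathbb E|\delta|^{2\gamma}\le3$ and $\theta\le1/128$. Also, one side is open whenever $|e_{t-1}|\ge\theta$. Therefore
$$\mathbb E[\xi_t\mid\mathcal H_{t-1}]\ge\tfrac15\mathbf 1\{|e_{t-1}|\ge\theta\},\qquad\mathbb E\xi_t^2\le cR^2 .$$

The deficit $d_t=\bar b-b_t\ge0$ satisfies $d_0=0$ and $d_t^2\le(d_{t-1}-\xi_t)^2$. Summing expectations gives $\mathbb E_T[d_\tau;|e_\tau|\ge\theta]\le cR^2$. By Markov's inequality,
$$\mathbb P_T(b_\tau<\bar b/2,\ |e_\tau|\ge\theta)\le c/R.$$

For $t\ge1$, the event $|e_t|<\theta$ implies $|e_{t-1}+\delta_t|\le\theta(1+|\delta_t|^\gamma)$, by (7). Then either $1+|\delta_t|^\gamma>\theta^{-1/2}$ or $|e_{t-1}+\delta_t|\le\sqrt\theta$. So this event has probability at most $3\sqrt\theta$. Since $b_0=\bar b$, we conclude that $\mathbb P_T(b_\tau<\bar b/2)\le cR^{(1-\alpha)/2}$.

Finally, if $|e_\tau|\le R$ and $b_\tau\ge\bar b/2$, then $H^\pm\le(4R)^3\le b_\tau/2$, and both sides are open. With (13), this proves (4). ∎

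## B Proof of Theorem 5

Suppose the statement fails for some $V,B,\varepsilon$. Then there are counterexamples with $\Lambda\to\infty$ and $T\ge\Lambda$. By symmetry we may assume that $\mathbb P_T(X_\tau\le B,\ q_{\tau+1}\ge\varepsilon)>\varepsilon/2$ for all of them.

**Step 1: a stationary limit.** Let $Z_t=(\delta_t,q_t,X_t)\in\mathbb R^2\times[0,\infty]$ for $1\le t\le T$, and $Z_t=0$ otherwise. The volume bound makes the laws of $(Z_{\tau+i})_{i\in\mathbb Z}$ tight. Take a weak subsequential limit, and denote it again by $(\delta_i,q_i,X_i)_{i\in\mathbb Z}$. Let $\mathcal F_i$ be its completed natural filtration.

Shifting $\tau$ by one changes its law by $1/T$ in total variation, so the limit is stationary. Independence passes to weak limits, so $\delta_{i+1},\delta_{i+2},\dots$ are i.i.d. $\mathcal N(0,1)$ and independent of $\mathcal F_i$. By the portmanteau theorem, $\mathbb E|q_1|\le V$ and $\mathbb P(X_0\le B,\ q_1\ge\varepsilon)>0$.

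In the limit, define
$$m_n=\sum_{i=1}^n\delta_i,\qquad Q_n=\sum_{i=1}^nq_i,\qquad\hat S_n=\sum_{i=1}^n\big(q_im_i+|q_i\delta_i|\big),\qquad\ell_i=1+|\delta_i|/K .$$
We claim that almost surely, for every $n\ge1$,

$$X_0+\hat S_n\ \ge\ (q_{n+1})_+\,\ell_{n+1}^{-1-\gamma}\,(-m_n-\ell_{n+1})_+^{1+\gamma}. \tag{15}$$

Before the limit, if $q_t>0$, convexity gives $U_t(\ell_t)\ge q_t$ for $\ell_t=1+|x_t|$. By Lemma 1, $U_t(x)\ge q_t(x/\ell_t)^{1+\gamma}$ for $\ell_t\le x\le\Lambda/K$. The lemma also gives $r_i\le|q_i\delta_i|$ when $|\delta_i|\le\Lambda$. So for fixed $n$, (2) implies (15) for the shifted process with probability tending to $1$. Inequality (15) defines a closed set, so it holds in the limit.

**Step 2: inventory is asymptotically linear.** Let $G_i=\{q_i\ge\varepsilon,\ \ell_i\le M\}$, with $M$ so large that $\mathbb P(\{X_0\le B\}\cap G_1)>0$. By Birkhoff's ergodic theorem, almost surely
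$$Q_n/n\to\nu,\qquad n^{-1}\sum_{i=1}^n\mathbf 1_{G_i}\to f .$$
The backward averages have the same limits, so $\nu$ and $f$ are $\mathcal F_0$-measurable. Also $\mathbb P(G_1\cap\{f=0\})=\mathbb E[f;f=0]=0$. Hence
$$A=\{X_0\le B,\ f>0\}\in\mathcal F_0$$
has positive probability.

Put $\tilde Q_n=Q_n-\nu n$. Summation by parts gives

$$\sum_{i=1}^nq_im_i=\nu\sum_{i=1}^nm_i+\tilde Q_nm_n-\sum_{i=1}^n\tilde Q_{i-1}\delta_i. \tag{16}$$

Almost surely $\max_{n\le N}|\tilde Q_n|=o(N)$, and $\max_{n\le N}|m_n|=O_{\mathbb P}(\sqrt N)$. So the middle term is $o_{\mathbb P}(N^{3/2})$, uniformly in $n\le N$.

For any $\zeta>0$, with probability tending to $1$ the last sum agrees, for all $n\le N$, with the martingale $\sum_{i\le n}\tilde Q_{i-1}\mathbf 1\{|\tilde Q_{i-1}|\le\zeta N\}\delta_i$. This martingale has variance at most $\zeta^2N^3$. By Doob's inequality, the last sum is also uniformly $o_{\mathbb P}(N^{3/2})$.

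Finally, $\sum_{i\le N}|q_i\delta_i|\le\max_{i\le N}|\delta_i|\sum_{i\le N}|q_i|=O_{\mathbb P}(N\sqrt{\log N})$. Together,

$$\max_{n\le N}\Big|\hat S_n-\nu\sum_{i=1}^nm_i\Big|=o_{\mathbb P}(N^{3/2}). \tag{17}$$

**Step 3: the drift vanishes on $A$.** The variable $N^{-3/2}\sum_{i\le N}m_i$ is independent of $\mathcal F_0$ and is a centered Gaussian with variance tending to $1/3$. Suppose that $\mathbb P(A\cap\{|\nu|>\zeta\})>0$ for some $\zeta>0$. Then, by (17), with probability bounded away from zero $A$ occurs and $\hat S_N\le-\zeta N^{3/2}/2$. But (15) gives $\hat S_N\ge-B$ on $A$. So $\nu=0$ almost surely on $A$, and

$$\mathbf 1_A\max_{n\le N}|\hat S_n|=o_{\mathbb P}(N^{3/2}). \tag{18}$$

**Step 4: the attack.** Let $E_N$ be the event that $m_n\le-\sqrt N$ for all $n\in[N/2,N]$. It is independent of $A$, and $\liminf_N\mathbb P(E_N)>0$ by Donsker's theorem.

On $A$ we have $f>0$. So, almost surely on $A$, for all large $N$ the event $G_{n+1}$ occurs for some $n\in[N/2,N]$. If $E_N$ also occurs, then (15) gives, for this $n$,
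$$\hat S_n\ge\varepsilon M^{-1-\gamma}(\sqrt N-M)^{1+\gamma}-B .$$
Since $K\ge2/3$ means $1+\gamma\ge3$, this contradicts (18). ∎

## C Proof of Theorem 6

Perfect safety means that $S_s(t)\ge0$ on every path. If $K=1/2$, unit depth works, because then $S_s(t)=\frac12(m_t-m_s)^2+\frac12\sum_{i=s+1}^t\delta_i^2$.

Otherwise we use curves $q_t=C_t^\pm\phi(\delta_t)$ with $\phi$ odd. For $u\ge0$, let
$$\phi(u)=u^\gamma\ \ \text{if }K<1/2,\qquad\phi(u)=\min\big(u^\gamma,\Lambda^{\gamma-1/2}u^{1/2}\big)\ \ \text{if }K>1/2 .$$
In both cases $\phi$ is continuous and strictly increasing, equals $u^\gamma$ on $[0,2]$, and is $o(u)$ at infinity. The surplus is $U_t(x)=C_t^\pm G(|x|)$, where $G(u)=\int_0^u\phi(Ky)\,dy$.

Since $U_t(x_t)\le x_tq_t$, (1) gives $-r_t\le q_t\delta_t$. If $K<1/2$ then $r_t=0$ always. If $K>1/2$ then $r_t=0$ for $|\delta_t|\le\Lambda$. By the symmetry of $\delta_t$, the ratio of conditional expected loss to conditional expected volume is then at most
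$$\mathbb E\big[|\delta|^{1+\gamma};|\delta|>\Lambda\big]\big/\mathbb P(|\delta|\ge1)=O(\Lambda^\gamma e^{-\Lambda^2/2}).$$
It remains to choose the depths.

**Step 1: safe depths.** A trade on side $\pm$ in slot $t+1$ lowers $S_s$ by at most $C^\pm_{t+1}G\big((\pm(m_s-m_t))_+\big)$. Define
$$\hat C^\pm_{t+1}=\min\Big\{1,\ \min_{s\le t:\ \pm(m_s-m_t)>0}\frac{S_s(t)}{2G(|m_s-m_t|)}\Big\}.$$
Any rule with $0\le C^\pm\le\hat C^\pm$ has $S_s(t+1)\ge S_s(t)/2\ge0$, so it is perfectly safe.

*Rule A* posts $\hat C^\pm$. Its depths are positive, by induction. Indeed, the first trade that moves the quote away from $m_s$ makes $S_s$ positive, and each later trade at most halves it.

Below we construct a perfectly safe *Rule B* with the required liquidity, whose depths may be zero. The market maker runs both rules on separate virtual accounts and posts the average of their depths. For given reports, $S_s(t)$ is linear in the depths. So the average is perfectly safe, has positive depths, and has at least half the depth of Rule B.

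**Step 2: Rule B.** Let $\mu=\mathbb E\,\phi(\delta)_+$ and $L=\min(\mu/7,1/3)$. Since $\phi(u)=o(u)$, there is an $R_0\ge1$ such that for all $u\ge0$,

$$\phi(u)\le\tfrac L2(R_0+u),\qquad\text{and hence}\qquad 2G(u)\le\tfrac L2(u^2+2R_0u). \tag{19}$$

Let $R=\max\{R_0+2^\gamma/L,\ \mathbb E\phi(\delta)^2/L^2\}$. In this appendix we set $z_t=m_0+Q_t/L$, $e_t=m_t-z_t$ and $y_t=e_{t-1}+\delta_t$. Starting from $w_0=D_0=0$, define
$$D_t=(w_{t-1}^2-y_t^2-2r_t/L)_+,\qquad w_t=\sqrt{e_t^2+D_t}.$$
For each $s<t$, the quantity $(m_s-z_t)^2-\frac2LS_s(t)$ changes in slot $t$ by exactly $e_t^2-y_t^2-2r_t/L$. For $s=t$ it equals $e_t^2$. By induction,

$$S_s(t)\ge\tfrac L2\big[(m_s-z_t)^2-w_t^2\big]\qquad(s\le t). \tag{20}$$

Say that the state is *at the top* if $e_t=w_t\ge R_0$. Then (19) and (20) give $\hat C_{t+1}^+=1$. After a unit-depth purchase from the top,
$$y_{t+1}^2-w_t^2=\delta_{t+1}(2w_t+\delta_{t+1})\ge2q_{t+1}\delta_{t+1}/L\ge-2r_{t+1}/L,$$
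so $D_{t+1}=0$. The case $e_t=-w_t$ is symmetric.

Rule B acts as follows in slot $t+1$.

- If $w_t\le R$, it posts $\hat C^\pm_{t+1}$.
- If $w_t>R$ and $D_t=0$, it posts depth $1$ on side $\operatorname{sgn}(e_t)$ and depth $0$ on the other side.
- If $w_t>R$ and $D_t>0$, it posts depth $0$ on both sides.

It never exceeds $\hat C^\pm$, so it is perfectly safe.

**Step 3: $w_t\le R$ in a positive fraction of slots.** Let $\Phi=w^2+D+6w\mathbf 1\{D>0\}$. Consider one slot that starts from a state $(e,w)$ with $w>R$. Write $y=e+\delta$ and $I=(y^2-w^2)_+$. The overshoot of a standard normal variable over a nonnegative level is stochastically dominated by $|\delta|$. Hence $\mathbb E[I\mid|y|\ge w]\le2w+1\le3w$.

If $D>0$, nothing is traded, and $\Phi$ changes by
$$e^2-y^2+(2I-6w)\mathbf 1\{|y|\ge w\}.$$
The mean of this change is at most $-1$.

If $D=0$, say with $e=w$, then $\Phi$ changes by at most
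$$e^2-y^2+2I+6w+\big[(y-\phi(\delta)_+/L)^2-y^2\big].$$
Its mean is at most $-1+12w-2w\mu/L+\mathbb E\phi(\delta)^2/L^2\le-1$.

From any state with $w\le R$, the mean change of $\Phi$ is at most a constant $M$. Since $\Phi_0=0$ and $\Phi_T\ge0$, we get $\mathbb P_T(w_\tau\le R)\ge1/(M+1)$.

**Step 4: two-sided depth.** Start from any state with $w\le R$. Because $\phi(u)=o(u)$, there is a fixed integer $J$ such that a step $\delta\in[J,J+1]$ leads to the top with $R<w\le R+J+1$.

While $w>R$, each further step $\delta\in[1,2]$ has $q\ge1$ and $r=0$. It stays at the top and lowers $w$ by an amount in $[1,2^\gamma/L]$. After at most $J+1$ such steps we reach a time $t$ at the top with $w_t\le R$. There $\hat C^+_{t+1}=1$.

For the other side, let $m_s=m_t-u$ with $u>0$. The last trade gives $S_s(t)\ge u$, and (20) gives $S_s(t)\ge\frac L2(u^2-2Ru)$. By (19), $2G(u)\le(1+2LR)S_s(t)$. So $\hat C^-_{t+1}\ge1/(1+2LR)$.

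Thus, with probability bounded below, each state with $w\le R$ is followed within $J+2$ slots by a state where Rule B posts both depths at least $1/(1+2LR)$. Step 3 completes the proof. ∎

## D Proof of Theorem 7

We may assume $B\ge1$. Let $a(n)$ be the larger of $B$ and $\sup\|Q_{s+k}-Q_s\|_2$. Here the supremum is over all histories $\mathcal H_s$ and all $k\le n$, and the norm is taken with the later $\delta_i$ i.i.d. $\mathcal N(0,1)$. It is finite because the depths are at most $1$.

**Step 1: inventory grows at a sublinear power.** Fix a large integer $M$, and put $\kappa=1/(4M^2)$ and $a=a(n)$. After any history, let $\Delta_0,\dots,\Delta_M$ be the increments of $Q$ over consecutive blocks of $n$ slots. Each has norm at most $a$. We claim that

$$\|\Delta_0+\dots+\Delta_M\|_2\le(M+1-\kappa)\,a. \tag{21}$$

Suppose not. The triangle inequality gives $\|\Delta_0\|_2\ge a/2$ and $\|\Delta_0+\Delta_j\|_2\ge(2-\kappa)a$ for $j\ge1$. The parallelogram law then gives $\|\Delta_j-\Delta_0\|_2\le a/M$.

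Restart time, $Q$ and $m$ from zero at the end of block $0$. Put $N=Mn$, $\nu=\Delta_0/n$ and $\tilde Q_i=Q_i-\nu i$. Then $\|\tilde Q_i\|_2\le3a$ for $i\le N$. With the convention $\operatorname{sgn}0=1$, consider the event
$$E=\Big\{|m_N|\le\sqrt N,\ \ \operatorname{sgn}(\nu)\sum_{i\le N}m_i\le-N^{3/2}\Big\}.$$
The Gaussian pair $(N^{-1/2}m_N,\ N^{-3/2}\sum_{i\le N}m_i)$ is nondegenerate for every $N\ge2$ and in the limit. So, given block $0$, the event $E$ has probability at least a universal $p_0>0$.

By (16) and $S_0(N)\ge-B$, on $E$ we have
$$M|\Delta_0|\sqrt N\le B+|\tilde Q_N|\sqrt N+\Big|\sum_{i\le N}\tilde Q_{i-1}\delta_i\Big| .$$
Taking $L^2$ norms gives $\sqrt{p_0}\,Ma/2\le7a$. This is false for $M>14/\sqrt{p_0}$, which proves (21) for a universal $M$.

An increment over at most $(M+1)n$ slots has norm at most $(M+1)a$. A longer one, over at most $(M+2)n$ slots, has norm at most $(M+2-\kappa)a$ by (21). So $a((M+2)n)\le(M+2-\kappa)a(n)$. Hence $a(n)=O(n^{1-c_1})$ for a universal $c_1\in(0,1)$.

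**Step 2: depth vanishes.** Identity (16) with $\nu=0$ gives $\mathbb E|S_{t-n}(t)|\le2a(n)\sqrt n$. For $u\ge0$ we have $U_{t+1}(u)=C^+_{t+1}K^\gamma u^{1+\gamma}/(1+\gamma)$. So (2) gives, uniformly in $t\ge n$,
$$\mathbb E\big[C^+_{t+1};\ m_{t-n}-m_t\ge\sqrt n\big]=O\big(n^{1-c_1-\gamma/2}\big).$$

Define $K_0<2/3$ by $K_0/(1-K_0)=2-2c_1$. For $K>K_0$, these bounds are summable over $n=2^j$.

Fix $j_0$. The probability that $m_{t-n}-m_t\ge\sqrt n$ for some $n=2^j\le t$ with $j\ge j_0$ tends to $1$ as $t\to\infty$. Indeed, the reversed path is a Gaussian random walk. By Kolmogorov's zero–one law, such a walk almost surely exceeds $2^{j/2}$ at time $2^j$ for infinitely many $j$.

Therefore $\limsup_t\mathbb EC_t^+$ is at most the tail, from $j_0$ on, of a convergent series. Letting $j_0\to\infty$ gives $\mathbb EC_t^+\to0$. The argument for $C_t^-$ is symmetric. ∎
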